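# Covariance Tracking with Projected Data: Online EM under Arbitrary Pilots, and Its Minimax Optimality for Slow Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the tracking of a drifting Gaussian covariance from projected samples, as in Massive MIMO systems whose pilots depend on the current estimates. We bound the average error with which online expectation-maximization (EM), run with a small constant step, predicts the covariance of the next observation. The bound holds for any pilots, noise level and positive definite initial value. It needs no excitation condition, only a one-sided condition on the mean drift. For slow martingale drift at a known rate $\kappa$, and for each law of i.i.d. pilots, online EM attains the asymptotic minimax prediction error $\sqrt{\kappa G/2}$. Here $G$ is the trace of the Fisher information, and the horizon is long but such that $G$ stays constant. For slow martingale drift, noiseless observations and freely designed pilots of length $L$, we also find the minimax relative error on the whole covariance. With $N$ antennas it is $(N^2/L)\sqrt{\kappa/2}$ in the downlink, within a factor $1+1/N$, and $KN\sqrt{\kappa/(2L)}$ in a $K$-user uplink.**

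## I. Introduction

Massive MIMO base stations use the spatial covariance of each channel to shorten training and to remove pilot contamination [2], [3]. These covariances drift, and they must be followed from the few projections that the pilots reveal. Moreover, the pilots are allocated according to the covariance estimates, so the estimator influences its own data.

Decurninge and Guillaud [1] treated this as a missing data problem and proposed online EM with a constant step to cope with scheduling and drift. The theory they invoke [4] assumes vanishing steps and stationary data, and they assess the constant step by simulation. This leaves two questions. Does the tracker work in closed loop? Could another tracker, or other pilots, do better?

Later analyses of online EM give rates towards stationary points [5] or the asymptotics of a fixed model [6]. Minimax rates for projected data are known for a fixed covariance [7]. Tracking results from projections concern subspaces [8] or a leading eigenvector; in [9], the tracking error has an upper bound, while the lower bounds are static. Covariance tracking from complete observations is studied in [10], [11]. Dynamic regret theory [14], [15] assumes convex losses, and the negative log-likelihood here is not convex in the covariance.

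In this article, we answer both questions.

1. For arbitrary pilots, online EM with a small step satisfies a non-asymptotic bound on its prediction error (Theorem 1). It requires only a known one-sided bound on the conditional mean of the drift. The noise level and the condition numbers matter only through the relative drift rate and a transient term.
2. For slow martingale drift of known rate, no tracker has a smaller worst-case prediction error to first order, whatever the law of the i.i.d. pilots (Theorem 2). This holds over long horizons on which the Fisher trace stays constant.
3. For slow martingale drift and noiseless observations, we determine the best accuracy on the whole covariance over all pilot policies and trackers. Online EM attains it asymptotically in the uplink, and within a factor $1+1/N$ in the downlink (Theorems 3 and 4).

The closest analogue is the LMS filter in linear regression. It has worst-case guarantees without excitation [13], and it matches the Kalman filter when the drift covariance is proportional to that of the regressors [12]. We borrow that choice of drift for Theorem 2. Using the divergence to the target as a potential for EM goes back to [16], and appears for online estimation of mixture weights in [17]. Our main new step is Lemma 1, a global one-step inequality for the Gaussian EM update with sharp leading constants.

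Section II states the problem, Section III analyzes online EM, and Section IV treats the downlink and the uplink. The longer proofs are in the appendices.

## II. Problem Statement

At time $t=1,\dots,T$ we observe
$$y_t=P_t^Hh_t+n_t ,$$
a vector of dimension at most $m$. The noise has covariance $\sigma^2I$ with $\sigma\ge0$. If $\sigma=0$, $P_t$ has full column rank. The channel $h_t\in\mathbb C^{KN}$ has covariance $R_t=\operatorname{diag}(R_{1,t},\dots,R_{K,t})\succ0$, with $N\times N$ blocks.

Let $\mathcal S$ be the real space of Hermitian matrices with this block structure. Its dimension is $d=KN^2$, and $\Pi$ is the projection onto it. We write $P_k$ for the $k$-th block of $N$ rows of $P$, and $\Sigma_t(R)=P_t^HRP_t+\sigma^2I$. There are two cases of interest.

- In the downlink, $K=1$ and $m=L\le N$.
- In the uplink, user $k$ sends $p_k\in\mathbb C^L$, so that $P_k^H=p_k\otimes I_N$ and $m=LN$.

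The pilots may depend on the past in any way. We only assume that $y_t\sim\mathcal{CN}(0,\Sigma_t(R_t))$ given $R_t$, $P_t$ and the past. We denote by $\mathbb E_t$ the expectation given everything up to and including $y_t$.

*Drift.* Let
$$D(R\|S)=\operatorname{tr}(S^{-1}R)-\log\det(S^{-1}R)-KN$$
be the Kullback–Leibler divergence between the two Gaussian laws. Fix a map $\Phi(R)=\rho R+R_\circ$, where $\rho>0$ and $0\preceq R_\circ\in\mathcal S$. The covariance has a *$(\Phi,\kappa)$-drift* if $R_1$ is deterministic and
$$\mathbb E_tR_{t+1}\preceq\Phi(R_t),\qquad \frac1T\sum_{t=1}^T\mathbb E\big[\log\det\Phi(R_t)-\log\det R_{t+1}\big]\le\kappa, \tag{1}$$
the logarithms being integrable.

For a martingale, $\Phi$ is the identity and $\kappa$ bounds the average of $\mathbb ED(R_{t+1}\|R_t)$. We denote by $\mathcal M(\kappa)$ this class, for a given $R_1$. It is the analogue of the random-walk benchmark of adaptive filtering. Condition (1) also covers mean-reverting processes, with $\rho<1$. It further covers every deterministic sequence with $R_{t+1}\preceq e^\nu R_t$, taking $\Phi(R)=e^\nu R$ and $\kappa=KN\nu+T^{-1}\log(\det R_1/\det R_{T+1})$.

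*Errors.* For positive definite $n\times n$ matrices, let
$$\ell(\Sigma,\hat\Sigma)=\frac{\|C-I\|_F^2}{2\max\{1,\operatorname{tr}C/n\}},\qquad C=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}.$$
This relative error is invariant under congruence. It agrees with the Kullback–Leibler divergence to second order, and also grows linearly when the power is underestimated.

A *tracker* is any rule, possibly randomized, that computes positive definite estimates at time $t$ from $P_1,y_1,\dots,y_{t-1},P_t$. A *scheme* is a tracker that also chooses $P_t$ from its past observations. In the lower bounds, both may know $R_1$ and the law of the drift. The prediction and estimation errors are
$$\mathcal P_T=\frac1T\sum_t\mathbb E\,\ell(\Sigma_t(R_t),\hat\Sigma_t),\qquad \mathcal E_T=\frac1T\sum_{t,k}\mathbb E\,\ell(R_{k,t},\hat R_{k,t}).$$

*Fisher trace.* Let $W=R^{1/2}P\,\Sigma(R)^{-1/2}$. The Fisher information of $y$ in the direction $R^{1/2}\theta R^{1/2}$ is $\|W^H\theta W\|_F^2$. Summing over an orthonormal basis of $\mathcal S$ gives
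$$g(R,P)=\sum_k b_k^2,\qquad b_k=\operatorname{tr}W_kW_k^H=\operatorname{tr}\big(\Sigma(R)^{-1}P_k^HR_kP_k\big). \tag{2}$$
Since $W^HW\preceq I$, we have $b_k\le N$ and $\sum_kb_k\le m$. Thus $g\le L^2$ in the downlink, with equality if $\sigma=0$, and $g\le LN^2$ in the uplink.

## III. Covariance tracking based on online EM

### A. The algorithm

Starting from any $S_1\succ0$ in $\mathcal S$, let $M_t=S_tP_t\Sigma_t(S_t)^{-1}$ and
$$S_t^+=S_t+\gamma\,\Pi\big(M_t(y_ty_t^H-\Sigma_t(S_t))M_t^H\big),\qquad S_{t+1}=\Phi(S_t^+). \tag{3}$$
The estimates are $\hat R_t=S_t$ and $\hat\Sigma_t=\Sigma_t(S_t)$. When $\Phi$ is the identity, this is the tracker of [1]. No projection onto the positive cone is needed, because $S_t^+\succeq(1-\gamma)S_t$.

### B. A guarantee for arbitrary pilots

In this subsection the constants in $O(\cdot)$ are absolute, and $\gamma m$ is assumed smaller than an absolute constant. The following lemma is proved in Appendix A.

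**Lemma 1.** *Let $R,S\succ0$ belong to $\mathcal S$, let $y\sim\mathcal{CN}(0,\Sigma(R))$, and let $S^+$ be given by (3). With $C=\Sigma(S)^{-1/2}\Sigma(R)\Sigma(S)^{-1/2}$ and $\varepsilon=\sqrt{\gamma m}$,*
$$\mathbb ED(R\|S^+)\le D(R\|S)-(1-O(\varepsilon))\frac{\gamma\|C-I\|_F^2}{1+2\gamma\operatorname{tr}C}+(1+O(\varepsilon))\frac{\gamma^2}{2}g(R,P).$$

No closeness of $S$ to $R$ is required. The error in unobserved directions may be arbitrarily large, and it does not enter the last term.

**Theorem 1.** *For every $(\Phi,\kappa)$-drift, every $\sigma\ge0$ and every choice of pilots, the tracker (3) satisfies*
$$\mathcal P_T\le\big(1+O(\sqrt{\gamma m})\big)\left[\frac{\kappa+D(R_1\|S_1)/T}{2\gamma}+\frac{\gamma\bar g}{4}\right], \tag{4}$$
*where $\bar g=T^{-1}\sum_t\mathbb Eg(R_t,P_t)$.*

*Proof:* The trace term of $D$ is linear and increasing in its first argument. Hence (1) gives
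$$\mathbb E_tD(R_{t+1}\|S_{t+1})\le D(\Phi(R_t)\|\Phi(S_t^+))+\log\det\Phi(R_t)-\mathbb E_t\log\det R_{t+1}.$$
The map $\Phi$ scales a Gaussian vector and adds independent Gaussian noise. By data processing, the first term on the right is therefore at most $D(R_t\|S_t^+)$.

Apply Lemma 1, sum over $t$, and use $D\ge0$. This shows that
$$\frac1T\sum_t\mathbb E\,\frac{\|C_t-I\|_F^2}{2(1+2\gamma\operatorname{tr}C_t)} \tag{5}$$
is at most the right side of (4). Finally, $1+2\gamma\operatorname{tr}C\le(1+2\gamma m)\max\{1,\operatorname{tr}C/n\}$ for a matrix $C$ of size $n\le m$. ■

If $\bar g\le G$, the step $\gamma=\sqrt{2\kappa/G}$ makes the bracket at most $\sqrt{\kappa G/2}$, plus a transient that vanishes with $T$. In the downlink this is $L\sqrt{\kappa/2}$, whatever the number of antennas and the scheduler.

### C. Minimax optimality

The constant in (4) cannot be improved, even by a tracker designed for one particular pilot distribution.

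**Theorem 2.** *Fix $N,K,m,\sigma$ and $R_1$. Let each $P_t$ be drawn from a fixed law, independently of $R_t$ and of the past. Put $G(R)=\mathbb Eg(R,P)$ and assume $G=G(R_1)>0$. Let $\kappa\to0$ and $\kappa T^2\to\infty$. Suppose that either $\kappa T\to0$ or $G(\cdot)$ is constant. Then*
$$\inf_{\text{trackers}}\ \sup_{\mathcal M(\kappa)}\ \mathcal P_T=(1+o(1))\sqrt{\kappa G/2},$$
*and (3) attains this value with $S_1=R_1$ and $\gamma=\sqrt{2\kappa/G}$.*

The function $G(\cdot)$ is constant in the noiseless downlink, so there the theorem covers all long horizons. In general, the condition $\kappa T\to0$ keeps the operating point fixed while the tracker reaches its steady state.

*Proof:* In $\mathcal M(\kappa)$, for $t\le T$,
$$\mathbb ED(R_t\|R_1)=\log\det R_1-\mathbb E\log\det R_t\le\kappa T. \tag{6}$$
The function $G(\cdot)$ is bounded and continuous. So $\bar g\to G$ uniformly over the class in both cases, and (4) gives the upper bound. The lower bound is proved in Appendix C. ■

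## IV. Massive MIMO channel covariance tracking

Arbitrary pilots need not identify the whole covariance. We now ask how well it can be tracked when the pilots are designed, fully or in part.

### A. Downlink case

Let $U_t$ be a fresh Haar-distributed $N\times L$ matrix with orthonormal columns. The *whitening pilots* are an orthonormal basis of the range of $S_t^{-1/2}U_t$. They probe weak directions more often than strong ones.

**Theorem 3.** *Let $N\ge2$, $1\le L\le N$ and $x=N\sqrt\kappa/L$.*

*(a) Let $\sigma=0$, and let $x>0$ be smaller than an absolute constant. For every $(\Phi,\kappa)$-drift, the tracker (3) with whitening pilots and $\gamma=\sqrt{2\kappa}/L$ satisfies*
$$\mathcal E_T\le\big(1+O(\sqrt x)\big)\Big(1+\frac1N\Big)\Big(1+\frac{D(R_1\|S_1)}{2\kappa T}\Big)\frac{N^2}{L}\sqrt{\frac\kappa2},$$
*with an absolute constant in $O(\cdot)$.*

*(b) Let $x\to0$ and $TL\sqrt\kappa/N^2\to\infty$, where $N$, $L$, $R_1$ and $\sigma\ge0$ may vary. There is a process in $\mathcal M(\kappa)$ on which every scheme has*
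$$\mathcal E_T\ge(1-o(1))\frac{N^2}{L}\sqrt{\frac\kappa2}.$$

*Proof:* Part (b) is proved in Appendix C. For (a), let $\tilde R=S_t^{-1/2}R_tS_t^{-1/2}$. Then $C_t$ is unitarily equivalent to $U_t^H\tilde RU_t$, so $\operatorname{tr}C_t\le\operatorname{tr}\tilde R$.

By unitary invariance, $\mathbb E(UU^H)^{\otimes2}=\alpha I+\beta F$, where $F$ swaps the two factors. Taking traces against $I$ and $F$ gives
$$\alpha=\frac{L(LN-1)}{N(N^2-1)}\ge\frac{L^2}{N^2(1+1/N)},\qquad\beta=\frac{L(N-L)}{N(N^2-1)}\ge0 .$$
Averaging over $U_t$,
$$\mathbb E\|C_t-I\|_F^2=\alpha\|\tilde R-I\|_F^2+\beta\,[\operatorname{tr}(\tilde R-I)]^2 .$$
Therefore (5) is at least $\alpha\mathcal E_T/(1+2\gamma N)$. Compare this with the right side of (4), using $\bar g=L^2$ and $\gamma L\le\gamma N=\sqrt2x$. ■

Over long noiseless horizons, the worst-case error per antenna $\mathcal E_T/N$ can thus be made to vanish if and only if $\kappa N^2/L^2\to0$. For necessity, note that the classes $\mathcal M(\kappa)$ increase with $\kappa$.

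With orthonormal pilots, the noisy model is the noiseless model for $R_t+\sigma^2I$. Part (a) therefore applies to that matrix at any noise level, provided it satisfies (1), even when $R_t$ is singular.

### B. Uplink case

We first show that one random sign per user removes contamination under any scheduler, without dedicated pilots. Randomizing a repeated pilot was proposed for fixed covariances in [18].

Let $\sigma>0$ and let $L$ be even. The scheduler chooses any $p_{k,t}\in\mathbb C^{L/2}$, and user $k$ sends $(p_{k,t},s_{k,t}p_{k,t})$ with a fresh uniform sign $s_{k,t}$. Put
$$Q_t=\sigma^2I+\sum_kp_{k,t}p_{k,t}^H\otimes S_{k,t},\qquad Z_{k,t}=Q_t^{-1/2}\big(p_{k,t}p_{k,t}^H\otimes(R_{k,t}-S_{k,t})\big)Q_t^{-1/2}.$$
Thus $Z_{k,t}$ is the error on user $k$'s own contribution to the received covariance.

**Corollary 1.** *Under the assumptions of Theorem 1, $T^{-1}\sum_t\mathbb E\min\{1,\sum_k\|Z_{k,t}\|_F^2\}$ is at most $192$ times the right side of (4).*

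*Proof:* We have $\Sigma_t(S_t)\preceq2I_2\otimes Q_t$. Keeping only the two off-diagonal blocks of the error gives $\|C_t-I\|_F^2\ge V/2$, where $V=\|\sum_ks_{k,t}Z_{k,t}\|_F^2$.

Averaging over the signs, $\mathbb EV=z:=\sum_k\|Z_{k,t}\|_F^2$ and $\mathbb EV^2\le3z^2$. By the Paley–Zygmund inequality, $V\ge z/2$ with probability at least $1/12$.

Also $\ell\ge\frac14\min\{1,\|C-I\|_F^2\}$, as one sees by separating the cases $\operatorname{tr}C\le2n$ and $\operatorname{tr}C>2n$. Hence $\mathbb E\ell\ge\min\{1,z\}/192$. ■

Dedicated pilots are therefore not needed for tracking, but doing without them has a price.

**Theorem 4.** *Fix $N$, $K\ge L$, $R_1$ and $\sigma=0$. Let $\kappa\to0$ and $\kappa T^2\to\infty$, and put $\mathcal E^*=KN\sqrt{\kappa/(2L)}$.*

*(a) Over all schemes, $\inf\sup_{\mathcal M(\kappa)}\mathcal E_T=(1+o(1))\mathcal E^*$. This is attained by (3) with $S_1=R_1$ and $\gamma=\sqrt{2\kappa/L}/N$, when at each time $L$ users chosen uniformly at random send orthogonal pilots and the others are silent.*

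*(b) Suppose instead that all users send i.i.d. $\mathcal{CN}(0,1)$ pilot symbols, that the blocks of $R_1$ are equal, and that $\kappa T\to0$. Then every tracker has*
$$\sup_{\mathcal M(\kappa)}\mathcal E_T\ge(1-o(1))\sqrt{\frac{K+1}{L+1}}\;\mathcal E^* .$$

*Proof:* With orthogonal pilots, (3) updates each scheduled user separately. Apply Lemma 1 to each of them, with $m=N$ and $g=N^2$. Every user is scheduled with probability $L/K$, so the proof of Theorem 1 gives
$$\frac LK\,\mathcal E_T\le(1+o(1))\Big[\frac{\kappa}{2\gamma}+\frac{\gamma LN^2}{4}\Big]=(1+o(1))\,N\sqrt{L\kappa/2}.$$
The lower bounds are proved in Appendix C. ■

## V. Conclusion

Under the drift condition (1), online EM with a small constant step predicts the observed covariance for any pilot allocation. For slow martingale drift and i.i.d. pilots it is asymptotically minimax, under the horizon conditions of Theorem 2. In the noiseless model, suitable pilots make it optimal or nearly optimal for the whole covariance as well.

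Our bounds are averages over time, and the optimal step uses $\kappa$. Attaining the same constants without knowing $\kappa$ remains open. We do not claim optimality for smooth deterministic drift.

## Appendix A: Proof of Lemma 1

Replacing $R$ by $S^{-1/2}RS^{-1/2}$ and $P$ by $S^{1/2}P$ changes neither side of the inequality, so we assume $S=I$. Put
$$W=P\,\Sigma(I)^{-1/2},\qquad u=\Sigma(I)^{-1/2}y\sim\mathcal{CN}(0,C),$$
and $B=uu^H-I$, $E=C-I$, $\tau=\operatorname{tr}C$. For each user, define
$$\Gamma_k=W_k^HW_k,\qquad X_k=W_k^HR_kW_k,\qquad A_k=W_kBW_k^H\succeq-I .$$
Then $\sum_k\Gamma_k\preceq I$ and $E=\sum_k(X_k-\Gamma_k)$. In particular,
$$C-I\preceq\sum_kX_k\preceq C. \tag{7}$$
The update is $S_k^+=I+\gamma A_k$, so the change of divergence is
$$\Delta=\sum_k\Big\{\log\det(I+\gamma A_k)+\operatorname{tr}R_k\big[(I+\gamma A_k)^{-1}-I\big]\Big\}.$$

*Case 1: $\tau\le m/\varepsilon$, that is, $\gamma\tau\le\varepsilon$.* For $z\ge-\gamma$,
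$$\log(1+z)\le z-\frac{z^2}2+\frac{z^3}3,\qquad\frac1{1+z}-1\le-z+\frac{z^2}{1-\gamma}.$$
Since $\sum_k\operatorname{tr}(I-R_k)A_k=-\operatorname{tr}EB$, we obtain
$$\Delta\le-\gamma\operatorname{tr}EB+\sum_k\Big[\frac{\gamma^2}{1-\gamma}\operatorname{tr}R_kA_k^2-\frac{\gamma^2}2\operatorname{tr}A_k^2+\frac{\gamma^3}3\operatorname{tr}A_k^3\Big]. \tag{8}$$

The Gaussian moment formulas give $\mathbb EB=E$ and $\mathbb E\,BYB=\operatorname{tr}(YC)\,C+EYE$ for any fixed $Y$. With $a_k=\operatorname{tr}\Gamma_kC\le\tau$, it follows that
$$\mathbb E\operatorname{tr}R_kA_k^2=a_k\operatorname{tr}X_kC+\operatorname{tr}X_kE\Gamma_kE,\qquad\mathbb E\operatorname{tr}A_k^2\ge a_k^2 .$$
Moreover $A_k\preceq W_kuu^HW_k^H$, so monotonicity of eigenvalues gives
$$\mathbb E\operatorname{tr}A_k^3\le\mathbb E\|W_ku\|^6\le6a_k^3 .$$

Let $F_k=C^{-1/2}X_kC^{-1/2}$. Then $\sum_kF_k\preceq I$ by (7), and $\operatorname{tr}F_k=b_k$ with $b_k$ as in (2). We can write
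$$\operatorname{tr}X_kC=\operatorname{tr}F_kC^2=\beta_k+\operatorname{tr}F_kE^2,\qquad\beta_k=b_k+2\operatorname{tr}F_kE .$$
Each of $\sum_ka_k\operatorname{tr}F_kE^2$ and $\sum_k\operatorname{tr}X_kE\Gamma_kE$ is at most $\tau\|E\|_F^2$. Taking expectations in (8) and using $\gamma a_k\le\varepsilon$,
$$\mathbb E\Delta\le-\gamma\Big(1-\frac{2\varepsilon}{1-\gamma}\Big)\|E\|_F^2+\gamma^2\sum_k\Big[\frac{a_k\beta_k}{1-\gamma}-\frac{1-4\varepsilon}2a_k^2\Big].$$

Maximizing over $a_k$ bounds the last sum by $(1+O(\varepsilon))\sum_k\beta_k^2/2$. This removes the quantities $a_k$, which depend on how the estimate attributes the received power to the users.

Finally, $\sum_k|\operatorname{tr}F_kE|\le\operatorname{tr}|E|\le\sqrt m\|E\|_F$. Hence
$$\sum_k\beta_k^2\le\big(\sqrt g+2\sqrt m\|E\|_F\big)^2\le(1+\varepsilon)g+4m(1+1/\varepsilon)\|E\|_F^2 .$$
Since $\gamma m/\varepsilon=\varepsilon$, we conclude that
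$$\mathbb E\Delta\le-(1-O(\varepsilon))\gamma\|E\|_F^2+(1+O(\varepsilon))\gamma^2g/2,$$
which implies the claim.

*Case 2: $\tau>m/\varepsilon$.* Recall that $(VYV^H)^{-1}\preceq VY^{-1}V^H$ whenever $Y\succ0$ and $VV^H=I$. Take $V=[W_k,\ (I-W_kW_k^H)^{1/2}]$ and $Y=\operatorname{diag}(I+\gamma B,I)$. With $\eta=\gamma/(1-\gamma)$, the Sherman–Morrison formula then gives
$$(I+\gamma A_k)^{-1}-I\preceq W_k\big[(I+\gamma B)^{-1}-I\big]W_k^H\preceq W_k\Big[\eta I-\frac{\eta\,uu^H}{1+\eta\|u\|^2}\Big]W_k^H .$$
Also, $\sum_k\log\det(I+\gamma A_k)\le\gamma\|u\|^2$. Using (7),
$$\mathbb E\Delta\le3\eta\tau-\eta\,\mathbb E\frac{u^HCu}{1+\eta\|u\|^2}.$$

We have $\mathbb E\,u^HCu=\|C\|_F^2$ and
$$\mathbb E\,u^HCu\,\|u\|^2=\tau\|C\|_F^2+\operatorname{tr}C^3\le2\tau\|C\|_F^2 .$$
By the Cauchy–Schwarz inequality, the expectation of the ratio is at least $\|C\|_F^2/(1+2\eta\tau)$. Since $\tau\le(m/\tau)\|C\|_F^2$, we obtain
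$$\mathbb E\Delta\le-\Big(1-\frac{3m}\tau-6\eta m\Big)\frac{\eta\|C\|_F^2}{1+2\eta\tau}.$$
The factor in parentheses is $1-O(\varepsilon)$. The claim follows from $\eta\ge\gamma$ and $\|C\|_F\ge\|E\|_F$, the latter holding because $2\tau\ge m$. ■

## Appendix B: A slowly drifting covariance

Here $\|\cdot\|$ is the operator norm. Fix $0<\varepsilon\le1/4$ and put $\delta=\varepsilon^2$. We first reduce the loss to a quadratic one.

**Lemma 2.** *To every $\hat\Sigma\succ0$ one can associate a Hermitian $\hat X$ with $\|\hat X\|\le\varepsilon$ such that, for all Hermitian $X$ with $\|X\|\le\delta$,*
$$2(1+\varepsilon)^3\,\ell(I+X,\hat\Sigma)\ge\|X-\hat X\|_F^2 .$$

*Proof:* Work in an eigenbasis of $\hat\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Call $i$ good if $|\lambda_i-1|\le\varepsilon$. Let $\hat X$ be diagonal, with entry $\lambda_i-1$ for good $i$ and $0$ otherwise.

If $i$ and $j$ are good, then $|(X-\hat X)_{ij}|\le(1+\varepsilon)|(C-I)_{ij}|$. If $i$ is not good, row $i$ and column $i$ contribute at most $2\varepsilon^4$ to $\|X-\hat X\|_F^2$, whereas
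$$|(C-I)_{ii}|^2\ge\Big(\frac{\varepsilon-\varepsilon^2}{1+\varepsilon}\Big)^2\ge2\varepsilon^4 .$$
So $\|X-\hat X\|_F\le(1+\varepsilon)\|C-I\|_F$. This proves the claim when $\operatorname{tr}C\le(1+\varepsilon)n$. Otherwise $2\ell\ge n\varepsilon^2/(1+\varepsilon)$, while $\|X-\hat X\|_F^2\le n\varepsilon^2(1+\varepsilon)^2$. ■

We now construct the drift over an *epoch* $t=1,\dots,n$, in coordinates where $R_1=I$.

*The process.* Let $V_1,\dots,V_d$ be an orthonormal basis of $\mathcal S$, and let $v_j\ge0$ satisfy $\sum_jv_j\le2\kappa(1-2\delta)$. Let the $\xi_t$ be independent centered Gaussian elements of $\mathcal S$, with independent coordinates of variances $v_j$. Put $\theta_t=\sum_{s<t}\xi_s$ and
$$R_{t+1}=R_t+\xi_t\,\mathbf 1\{\|\xi_t\|\le\delta,\ \|R_t-I\|\le\delta\}.$$
By symmetry, this is a positive definite martingale. Let $Y=R_t^{-1/2}(R_{t+1}-R_t)R_t^{-1/2}$, so that $\|Y\|\le\delta/(1-\delta)$. By symmetry again,
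$$\mathbb ED(R_{t+1}\|R_t)=-\tfrac12\mathbb E\log\det(I-Y^2)\le\frac{\sum_jv_j}{2(1-2\delta)}\le\kappa .$$

*An auxiliary model.* Let $\chi$ be the Frobenius projection onto $\{\theta\in\mathcal S:\|\theta\|\le\delta\}$; it is 1-Lipschitz. In the auxiliary model, whose expectations we denote by $\mathbb E'$, the covariance is $R'_t=I+\chi(\theta_t)$.

The two models coincide on the event $\Omega=\{\max_{t\le n}\|\theta_t\|\le\delta/2\}$. Take a $1/4$-net of the unit sphere in each block, and apply the maximal inequality for Gaussian random walks. This gives
$$q:=\Pr(\Omega^c)\le2K\,9^{2N}\exp\Big(-\frac{\delta^2}{32\,n\max_jv_j}\Big). \tag{9}$$

*The information inequality.* We use the van Trees inequality [19] in the following form. Suppose the prior is Gaussian and the likelihood is absolutely continuous in the parameter. Then any estimator of a linear functional $\psi$ has mean square error at least
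$$\frac{\psi(w)^2}{J_{\rm prior}(w)+\mathbb EJ_{\rm data}(w)},$$
where $w$ is any direction and $J(w)$ is the Fisher information along $w$.

Fix $t$, an index $j$ with $v_j>0$, and $\mu>0$. We perturb each $\theta_s$, $s\le t$, along $w_sV_j$, where
$$w_s=e^{-\mu(t-s)}-e^{-\mu(t-1)} .$$
Then $w_1=0$, and
$$\sum_{s<t}(w_{s+1}-w_s)^2\le\tanh(\mu/2)\le\frac\mu2,\qquad\sum_{s<t}w_s^2\le\frac1{2\mu}.$$
The pilot policy contributes a factor to the likelihood that does not depend on $\theta$, and the scores of successive observations are martingale differences. So every estimator $\hat\theta_j$ of the coordinate $\theta_{t,j}$ satisfies
$$\mathbb E'(\hat\theta_j-\theta_{t,j})^2\ge\frac{(1-e^{-\mu(t-1)})^2}{\mu/(2v_j)+\sum_{s<t}w_s^2\,\iota_{s,j}}, \tag{10}$$
where
$$\iota_{s,j}=\mathbb E'\big\|\Sigma_s(R'_s)^{-1/2}P_s^H\,\chi'(\theta_s)[V_j]\,P_s\,\Sigma_s(R'_s)^{-1/2}\big\|_F^2 .$$
We will also use that, when $\mu\le1$ and $n\mu\ge1/\varepsilon$, the numerator of (10) has average at least $1-4\varepsilon$ over $t\le n$.

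*Concatenation.* For a horizon $T\gg n$, we repeat the construction. Each epoch uses the coordinates in which its initial covariance is the identity. The resulting process belongs to $\mathcal M(\kappa)$.

We may reveal the entire past to the tracker at the start of each epoch. It then suffices to bound the average error over one epoch, conditionally on that past. In all the proofs below, $\varepsilon$ tends to $0$ after the other limits have been taken.

## Appendix C: Proofs of the lower bounds

### A. Theorems 3(b) and 4

Suppose that $\mathbb E'g(R'_s,P_s)\le G_0$ throughout the epoch. Take
$$v_j=\frac{2\kappa(1-2\delta)}d,\qquad\mu=\frac{\sqrt{2\kappa G_0}}d,\qquad n=\Big\lceil\frac1{\varepsilon\mu}\Big\rceil .$$
Since $\chi'$ is a contraction and $R'_s\succeq(1-\delta)I$, (2) gives $\sum_j\iota_{s,j}\le G_0/(1-\delta)^2$. The denominators in (10) therefore sum over $j$ to at most $d\sqrt{G_0/(2\kappa)}/(1-2\delta)$. By the Cauchy–Schwarz inequality,
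$$\mathbb E'\|\hat\theta-\theta_t\|_F^2\ge(1-2\delta)\,(1-e^{-\mu(t-1)})^2\,d\sqrt{2\kappa/G_0}.$$

Apply this to the estimator $\hat\theta$ obtained by applying Lemma 2 to each $\hat R_{k,t}$. We have $\|\hat\theta\|\le\varepsilon$ and $\mathbb E\|\theta_t\|_F^4\le3(2\kappa n)^2$. So the event $\Omega^c$ contributes at most $O((KN+\kappa n)\sqrt q)$ to the left side. On $\Omega$, the two models coincide and Lemma 2 applies. The average estimation error over the epoch is therefore at least
$$(1-O(\varepsilon))\,d\sqrt{\frac{\kappa}{2G_0}}-O\big((KN+\kappa n)\sqrt q\big). \tag{11}$$

*Downlink.* Every scheme satisfies the hypothesis with $G_0=L^2$. The first term of (11) is then $(1-O(\varepsilon))Nx/\sqrt2$. Here $\mu\le\sqrt2x$ and $\kappa n\le\sqrt2Nx/\varepsilon$, so (9) gives
$$q\le2\exp\big(5N-N\varepsilon^5/(91x)\big).$$
The second term of (11) is thus $o(Nx)$, uniformly in $N$ and $L$. The condition on $T$ says that $T/n\to\infty$. This proves Theorem 3(b).

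*Uplink.* The dimensions are fixed, so $n=O(\kappa^{-1/2})$ and $q$ is smaller than any power of $\kappa$. Every scheme satisfies the hypothesis with $G_0=LN^2$. Then $d\sqrt{\kappa/(2G_0)}=\mathcal E^*$, which completes Theorem 4(a).

In Theorem 4(b), at $R_1$ the quantity $b_k/N$ is a diagonal entry of a Haar-distributed rank-$L$ projection of $\mathbb C^K$. Its second moment is $L(L+1)/(K(K+1))$. Hence
$$G(R_1)=N^2L(L+1)/(K+1).$$
By (6), each epoch starts at a point $R$ with $G(R)\le(1+\varepsilon)G(R_1)$, with probability tending to one uniformly over the epochs. Within an epoch, each $b_k$ changes by a factor of at most $(1+\delta)/(1-\delta)$. So (11) applies to these epochs with $G_0=(1+O(\varepsilon))G(R_1)$, and the claim follows. ■

### B. Theorem 2

Take $n=\lceil d/(\varepsilon^2\sqrt{\kappa G})\rceil$. Again $T/n\to\infty$, and $q$ is smaller than any power of $\kappa$. Consider an epoch whose initial covariance $R$ has $G':=G(R)\ge G/2$. In the other epochs we keep the covariance constant.

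In the coordinates of the epoch, let $W=P\,\Sigma(I)^{-1/2}$. Choose the basis $V_j$ to diagonalize the quadratic form $\theta\mapsto\mathbb E\|W^H\theta W\|_F^2$. Its eigenvalues $\iota_j$ sum to $G'$ by (2).

Let $J=\{j:\iota_j\ge\varepsilon G'/d\}$, so that $\sum_{j\in J}\iota_j\ge(1-\varepsilon)G'$. Set $v_j=0$ outside $J$. For $j\in J$, set
$$v_j=2\kappa(1-2\delta)\,\iota_j/G',\qquad\mu_j=\iota_j\sqrt{2\kappa/G'} .$$
Then $n\mu_j\ge1/\varepsilon$.

On $\Omega$, the derivative $\chi'(\theta_s)$ is the identity. Both $\chi'$ and $W$ are contractions, $P_s$ is independent of $\theta$, and $\Sigma_s(R'_s)\succeq(1-\delta)\Sigma_s(I)$. Hence $\iota_{s,j}\le(\iota_j+q)/(1-\delta)^2$.

Let $\bar\theta$ be the conditional mean of $\theta_t$ given the earlier pilots and observations, in the auxiliary model. For small $\kappa$ and $j\in J$, (10) with $\mu=\mu_j$ gives
$$\mathbb E'(\bar\theta_j-\theta_{t,j})^2\ge(1-O(\varepsilon))\,(1-e^{-\mu_j(t-1)})^2\sqrt{2\kappa/G'}. \tag{12}$$

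Now whiten both $\Sigma_t(R_t)$ and the prediction $\hat\Sigma_t$ by $\Sigma_t(I)$. On $\Omega$, the first becomes $I+W_t^H\theta_tW_t$, where $W_t=P_t\Sigma_t(I)^{-1/2}$. Let $\hat X$ be associated with the second by Lemma 2. Since $P_t$ is independent of $\theta_t$ and of the past,
$$\mathbb E'\|\hat X-W_t^H\theta_tW_t\|_F^2\ge\mathbb E'\|W_t^H(\bar\theta-\theta_t)W_t\|_F^2=\sum_{j\in J}\iota_j\,\mathbb E'(\bar\theta_j-\theta_{t,j})^2 .$$
The event $\Omega^c$ contributes $O(\sqrt q)$ to the left side. By (12) and Lemma 2, the average prediction error over the epoch is at least $(1-O(\varepsilon))\sqrt{\kappa G'/2}$, uniformly over the initial covariances considered.

If $G(\cdot)$ is constant, then $G'=G$ in every epoch. If $\kappa T\to0$, then $G'\to G$ in probability by (6), uniformly over the epochs. This proves the lower bound in both cases. ■
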